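# Shared Infrastructure Contracts and Firm Solvency: Worst-Case Default under Risk-Aware Take-or-Pay Commitments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that reserve shared infrastructure through take-or-pay contracts and earn uncertain, nonnegative revenues. In the Stackelberg game of Sakr, Araldo, Başar and Chahed, a slot-wise Conditional Value-at-Risk (CVaR) condition at level $\alpha$ certifies a positive final profit with probability at least $\alpha$, whatever the dependence between slots. Bills, however, fall due in every slot. We ask how likely a firm is to run out of cash before the contract ends.

If the certificate holds at every date, a firm with total cost $K$ and cash reserve $0<u\le K$ defaults with probability at most $(1-\alpha)(\ln(K/u)+1)$. This is optimal up to an additive $2(1-\alpha)$, even at Stackelberg equilibria. When slot losses have a common distribution up to scale, we determine the worst-case Value-at-Risk of the running maximum of the loss, which is the reserve the firm needs. The answer is an explicit formula in the renewal function of the revenue quantile function. It holds for every such distribution and every finite horizon, with an error of at most one slot's revenue quantile. For periodic profiles it holds with an error of one period.

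## 1. Introduction

Edge computing sites, charging networks and storage plants are built before their usage is known. An Infrastructure Provider (InP) can protect its investment with take-or-pay contracts, under which firms pay for reserved resources whatever they later earn. This protection lasts only while the firms can pay.

Sakr et al. (2026) model such contracts as a Stackelberg game in which each firm applies a mean-CVaR criterion to each time slot separately. They bound the *Probability of Profit* (PoP), the probability that a firm's total profit is positive. If the slot-wise CVaRs of the loss at level $\alpha$ have a negative sum, the PoP is at least $\alpha$. Neither the equilibrium nor this certificate depends on how revenues in different slots are coupled.

The PoP concerns the last date only. A firm that would end with a profit may exhaust its cash much earlier. We therefore study the *Probability of Solvency* (PoS), the probability that its cash stays positive throughout, and we again allow every coupling. A union bound over $T$ dates bounds the default probability by $T(1-\alpha)$, which is useless for hourly slots.

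We obtain four results.

- If the certificate holds at every date, the factor $T$ can be replaced by $\ln(K/u)+1$, where $K$ is the total cost and $u\le K$ the reserve. It cannot be replaced by less than $\ln(K/u)-1$, apart from the trivial cap on a probability (Theorem 2).
- When slot losses have a common distribution up to scale, we find the least expected lifetime of the contract. One coupling is extremal for all horizons at once, up to a change of one slot's bill in the reserve (Theorem 5).
- Under the same assumption, our main result gives the reserve needed for any target PoS, up to one slot's revenue quantile (Theorem 6). If a slot can lose money, this reserve grows linearly with the size of the contract, however negative the CVaR is. Proposition 7 covers periodic profiles.
- With logarithmic revenue and identically distributed multiplicative shocks, we find the best reserve-to-revenue ratio that follows from the firm's risk attitude and shock distribution alone (Proposition 9).

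§2 discusses earlier work. §3 gives the model and the solvency bounds, and §4 relates them to the equilibrium. §5 works out an example, and §6 concludes. The longer proofs are in the Supplementary Material.

## 2. Related Work and Positioning

**Profit and Solvency Guarantees.** The game and the PoP certificate are due to Sakr et al. (2026, §3). Reserves based on the maximal deficit are standard in ruin theory, where the law of the loss process is specified (Trufin et al., 2011; Lefèvre and Zuyderhoff, 2026). We specify only its one-slot marginals, which are all that the game uses.

**Risk Aggregation with Unknown Dependence.** The worst-case Value-at-Risk (VaR) of a *single* sum has a long history; see Rüschendorf (1982) and Blanchet et al. (2020). For many summands it is asymptotic to the sum of the CVaRs (Puccetti and Rüschendorf, 2014; Wang and Wang, 2015; see also Louart and Tan, 2026). Theorem 6 identifies the functional that replaces CVaR when all partial sums count.

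**Maxima of Dependent Sums.** Meilijson and Nádas (1979) and Meilijson (1991) give sharp bounds on expectations of increasing convex functions of a maximum of sums. A default probability is not of this form. The closest work is Padmanabhan et al. (2022). They compute worst-case tail probabilities of such maxima by a pseudopolynomial linear program for bounded integer marginals, and study random walks numerically. We know of no earlier formula for the running maximum or for its passage time.

**Techniques.** We borrow decreasing weights from Hájek and Rényi (1955) and the renewal series from Feller (1971). Couplings by rotation of a circle appear in Lai and Robbins (1976) and Wang and Wang (2015). Balancing a sum by opposite ordering is classical (Coffman and Yannakakis, 1984). The new step is a renewal inequality for the *quantile function* of the default date, together with a rotation whose varying speed makes it tight.

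*Table 1. Results under unknown dependence.*

| Paper | Object | Quantity | Form of the answer |
|---|---|---|---|
| Sakr et al. (2026) | final sum | probability | sufficient condition |
| Wang and Wang (2015) | final sum | worst VaR | asymptotic formula |
| Meilijson (1991) | maximum of sums | convex expectations | sharp bounds |
| Padmanabhan et al. (2022) | maximum of sums | worst probability | linear program, integer marginals |
| This paper | running maximum | worst VaR, lifetime | formula, any common distribution up to scale |

## 3. System Model and Solvency Analysis

### 3.1 System Overview and Notation

The InP chooses a capacity $C\in[0,\overline C]$ and a price $\theta\in[0,\overline\theta]$. Firms then commit to resources $h_i^t\ge0$ for slots $t=1,\dots,T$, subject to $\sum_i h_i^t\le C$. The loss $L_i^t$ of firm $i$ is its deterministic cost $K_i^t$ minus its random revenue $R_i^t$. The firm minimizes
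$$\sum_t\bigl(\mathbb E L_i^t+\beta_i\,\mathrm{CVaR}_{\alpha_i}(L_i^t)\bigr),\qquad \alpha_i\in(0,1),\quad\beta_i\ge0 .$$
We use $\mathrm{CVaR}_\alpha(L)=\mathrm{VaR}_\alpha(L)+\mathbb E(L-\mathrm{VaR}_\alpha(L))^+/(1-\alpha)$. This is the mean of the worst $1-\alpha$ fraction of outcomes, and it allows atoms (Rockafellar and Uryasev, 2002).

The firms play a variational equilibrium (VE), that is, a generalized Nash equilibrium with common capacity multipliers. At a Stackelberg equilibrium (SE), the InP anticipates this response and maximizes access payments minus an investment cost $\mathrm{Cost}(C)$. The *standard forms* of Sakr et al. (2026, §4) are
$$R_i^t=a_i^t\ln(1+h_i^t),\qquad K_i^t=\theta h_i^t+\tfrac\delta2(h_i^t)^2+\gamma h_i^t\sum_{j\ne i}h_j^t. \tag{1}$$
Here $a_i^t$ is random, $\theta h_i^t$ is the access payment, $\delta>0$ and $\gamma\ge0$. We assume (1) only where stated.

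Fix an equilibrium and a firm, and drop the firm's index. Throughout, costs $K_t$ are nonnegative, and revenues $R_t$ are nonnegative and integrable. Put
$$L_t=K_t-R_t,\qquad K=\sum_tK_t,\qquad S_n=\sum_{t\le n}L_t,\qquad S^*=\max_{0\le n\le T}S_n .$$
A *coupling* is a joint law of $(R_1,\dots,R_T)$ with the given marginals. All couplings yield the same equilibrium. Cash earns no interest.

**Definition 1.** A firm with reserve $u>0$ *defaults* in slot $\sigma=\min\{n:S_n\ge u\}$, with $\sigma=\infty$ if there is no such slot. Its PoS is $\mathbb P(S^*<u)$. For $g\in(0,1)$, the *critical reserve* is
$$u^*(g)=\sup\{u\in\mathbb R:\ \mathbb P(S^*\ge u)\ge g\text{ for some coupling}\}.$$

Every reserve above $u^*(g)$ guarantees a PoS above $1-g$, and no reserve below it does.

### 3.2 Guarantee from the CVaR Certificate

We first assume only that the certificate holds, in weak form, at every date:
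$$\sum_{t\le n}\mathrm{CVaR}_\alpha(L_t)\le0,\qquad n=1,\dots,T. \tag{2}$$

**Theorem 2.**

*(i) Under (2), for every coupling and every $0<u\le K$,*
$$\mathbb P(S^*\ge u)\le(1-\alpha)\Bigl(\ln\frac Ku+1\Bigr).$$

*(ii) Let $\alpha\in(0,1)$, $\beta\ge0$, $x\ge1$ and $\eta>0$. There is a one-firm game with the forms (1) whose SE has $\mathrm{CVaR}_\alpha(L_t)<0$ in every slot and, for some coupling,*
$$\mathbb P(S^*\ge K/x)\ge\min\{1,(1-\alpha)(\ln x-1)\}-\eta .$$

*Proof sketch.* For (i), default forces a weighted sum of the excesses over VaR to reach one, and Markov's inequality applies. For (ii), different scenarios receive zero revenue at different dates, just enough to erase their earlier gains. Appendix A gives the full proof. ∎

Thus a firm can be in profit with probability at least $\alpha$ at each date and still, with a small reserve, default with probability close to one.

This effect requires nonstationary losses. For a stationary sequence, Hopf's maximal inequality states that $\mathbb E[L_1;S^*>0]\ge0$ (Garsia, 1965). In that case $\mathrm{CVaR}_\alpha(L_1)<0$ already gives $\mathbb P(S^*>0)<1-\alpha$. The next results show that identical marginals alone give no such protection.

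### 3.3 Worst-Case Default Date

We now use the whole revenue distribution. Quantile functions are right-continuous on $[0,1)$, and $U$ is uniform on $[0,1)$.

**Assumption 3.** There are weights $w_t>0$, a quantile function $Q\ge0$ and a number $k>Q(0)$ such that $K_t=w_tk$ and $R_t$ is distributed as $w_tQ(U)$.

The condition $k>Q(0)$ says that a slot can lose money; otherwise default is impossible. The rest holds with $w_t=1$ whenever the data of the game are time-invariant and the VE is unique, because the follower game separates over slots. Write
$$M_n=\sum_{t\le n}w_t,\quad M=M_T,\quad \bar w=\max_tw_t,\quad q=k-Q,\quad b=q(0)>0,\quad \Lambda(x)=\int_0^xq(s)\,ds .$$
Then $\Lambda(g)/g=\mathrm{CVaR}_{1-g}(L_t/w_t)$.

Let $\mu$ be the measure on $(0,1)$ with $\mu((0,x])=Q(x)-Q(0)$. Our central object is the renewal function
$$W(x)=\nu([0,x]),\qquad \nu=\sum_{n\ge0}b^{-n-1}\mu^{*n},\qquad 0\le x<1, \tag{3}$$
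where $\mu^{*0}$ is the unit mass at zero. The convolution is over probability levels, not over amounts of money.

**Lemma 4.** *Under Assumption 3, $W$ is finite on $[0,1)$, and for $x<1$,*
$$\int_{[0,x]}q(x-y)\,\nu(dy)=1,\qquad \int_0^xq(x-y)W(y)\,dy=x. \tag{4}$$
*Moreover, let $f$ be bounded and measurable on $[0,x]$. If $\int_0^zq(z-y)f(y)\,dy\ge0$ for all $z\le x$, then $\int_0^zf\ge0$ for all $z\le x$.*

*Proof.* Choose $\lambda>0$ with $\int_{(0,x]}e^{-\lambda s}\mu(ds)\le b/2$. Then $\mu^{*n}([0,x])\le e^{\lambda x}(b/2)^n$, so (3) converges.

By (3), $b\nu-\mu*\nu$ is the unit mass at zero. Evaluating it on $[0,x]$ and using $q(s)=b-\mu((0,s])$ gives the first identity. Integrating in $x$ gives the second.

Put $I(z)=\int_0^zf$. By Fubini's theorem, the hypothesis reads $bI(z)\ge\int_{(0,z]}I(z-s)\,\mu(ds)$. Iterating $n$ times gives
$$I(z)\ge-b^{-n}\mu^{*n}([0,x])\,\sup_{[0,x]}|I|,$$
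and the right side tends to zero. ∎

We measure the default date on the clock $M_n$. Set $\Theta=M_\sigma$, with $\Theta=\infty$ if there is no default.

**Theorem 5.** *Let Assumption 3 hold and let $u>0$.*

*(i) For every coupling and every $m\in[0,M]$,*
$$\mathbb E\min\{\Theta,m\}\ge\int_0^1\min\{uW(x),m\}\,dx .$$

*(ii) There is a single coupling under which, for every $m\in[0,M]$,*
$$\mathbb E\min\{\Theta,m\}\le\int_0^1\min\{(u+b\bar w)W(x),m\}\,dx .$$

*Proof sketch.* Each of the earliest defaulting scenarios must lose $u$, and they compete for the same low revenues. This gives a renewal inequality for the quantile function of $\Theta$, to which Lemma 4 applies. For (ii), we queue the scenarios by default date and always give the lowest revenues to the front of the queue. Appendix B gives the full proof. ∎

The correction $b\bar w$ is at most one slot's bill. If access payments are proportional to $w_t$ and stop after default, then $\mathbb E\min\{\Theta,M\}/M$ is the expected share of the contract that the InP gets to bill.

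### 3.4 Critical Reserve

Shortening the expected lifetime and maximizing the probability of default are different problems. For the second, it pays to postpone a last group of defaults to the final date. With $q^+=\max\{q,0\}$, define
$$\Gamma(g)=\frac{\int_0^gq^+(s)\,ds}{\int_0^gq^+(s)\,W(g-s)\,ds}. \tag{5}$$

**Theorem 6.** *Under Assumption 3, for every $T$ and every $g\in(0,1)$,*
$$M\,\Gamma(g)-\bar w\bigl(Q(g)-Q(0)\bigr)\ \le\ u^*(g)\ \le\ M\,\Gamma(g).$$

*Proof sketch.* For the upper bound, we split the renewal inequality according to the sign of $q$. For the lower bound, we stop the queue of Theorem 5 early and let the last group of scenarios share their losses equally. Appendix C gives the full proof. ∎

If $g\le\mathbb P(L_t>0)$, then $q>0$ on $[0,g)$, and (4) gives $\Gamma(g)=\Lambda(g)/g$. The reserve is then the sum of the CVaRs, as for the final sum. For larger $g$ the CVaR may become negative, but $\Gamma(g)$ stays positive. With $w_t=1$, the critical reserve is $T\,\Gamma(g)+O(1)$.

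The same formula covers seasonal games, including those in which the shape of the revenue distribution changes with the season.

**Proposition 7.** *Suppose that the costs $K_t$ and the revenue quantile functions $Q_t$ have period $P$, and that $T=JP$ for an integer $J$. Put $k=\sum_{t\le P}K_t$ and $Q=\sum_{t\le P}Q_t$, and assume $k>Q(0)$. With $\Gamma$ defined from $k$ and $Q$ by (5),*
$$J\,\Gamma(g)-Q(g)\le u^*(g)\le J\,\Gamma(g)+k,\qquad g\in(0,1).$$

*Proof.* If the slots of a period are comonotone, their total revenue has quantile function $Q$. Applying Theorem 6 to the $J$ periods gives the lower bound.

Under any coupling, the loss $\tilde L_j$ of period $j$ satisfies $\mathbb E[\tilde L_j;E]\le\Lambda(\mathbb P(E))$ for every event $E$. This is inequality (7) of Appendix B, the only property of the losses used for the upper bound in Theorem 6. That bound therefore applies to the running maximum over ends of periods, including date zero. Since revenues are nonnegative, $S^*$ exceeds this maximum by at most $k$. ∎

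## 4. Equilibrium Characterization of the Reserve

We now adopt the forms (1) and ask what the firm's risk attitude guarantees by itself. Put
$$\rho(X)=\frac{\mathbb EX-\beta\,\mathrm{CVaR}_\alpha(-X)}{1+\beta},$$
so that the firm's utility in slot $t$ is $(1+\beta)(\rho(R_t)-K_t)$. We first construct equilibria with prescribed losses.

**Lemma 8.** *Let $a^1,\dots,a^T$ be nonnegative and integrable with $\rho(a^t)=v$ for all $t$, and let $0<k<v$. There is a one-firm game with the forms (1) and linear investment cost whose unique SE has a constant commitment $h>0$ and losses $L_t=(k-a^t)\ln(1+h)$.*

*Proof.* Take $h,\delta>0$ such that $c:=v/(1+h)^2-2\delta h>0$. Let $\mathrm{Cost}(C)=cTC$, $\overline C=2h$ and $\overline\theta=v$.

Given $(C,\theta)$, the firm chooses in every slot the maximizer $x\in[0,C]$ of $v\ln(1+x)-\theta x-\delta x^2/2$. Its optimality condition gives $\theta x\le vx/(1+x)-\delta x^2$. The InP's profit per slot is therefore at most
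$$\frac{vx}{1+x}-\delta x^2-cx .$$
This function is strictly concave and is maximized at $x=h$. The InP attains the maximum exactly when $C=h$ and $\theta=v/(1+h)-\delta h$. At this SE,
$$\frac{K_t}{\ln(1+h)}=\frac{vh/(1+h)-\delta h^2/2}{\ln(1+h)} .$$
The ratio is continuous on the connected set of admissible pairs $(h,\delta)$. It tends to $v$ as $h\to0$ with $\delta$ fixed, and to $0$ as $h\to\infty$. Hence it takes the value $k$. ∎

**Proposition 9.** *Assume (1), with $a^t=\lambda_t\epsilon_t$ for the given firm. Let the constants $\lambda_t>0$ be arbitrary, and let the shocks $\epsilon_t\ge0$ have a common nondegenerate distribution with mean one and quantile function $Q$. Let $\bar\Gamma$ be (5) with $k$ equal to $\bar k:=\rho(\epsilon_1)$. Then, for every $(C,\theta)$, every generalized Nash equilibrium of the firms and every $g\in(0,1)$,*
$$u^*(g)\le\bar\Gamma(g)\sum_t\mathbb ER_t .$$
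*For given $\alpha,\beta,Q$ and $g$, no smaller constant is valid at all Stackelberg equilibria of such games.*

*Proof.* Put $w_t=\lambda_t\ln(1+h^t)=\mathbb ER_t$, and discard the slots with $h^t=0$, which have zero loss. Committing nothing in one slot is feasible and yields zero utility there. Hence $K_t\le\rho(R_t)=w_t\bar k$. Raising each cost to $w_t\bar k$ can only increase $S^*$. Nondegeneracy gives $\bar k>Q(0)$, so Theorem 6 proves the bound.

For sharpness, apply Lemma 8 with $a^t=\epsilon_t$ and $k<\bar k$. Lowering the costs from $w_t\bar k$ to $w_tk$ changes $S^*$ by at most $(\bar k-k)M$. By Theorem 6,
$$u^*(g)/M\ge\bar\Gamma(g)-(\bar k-k)-Q(g)/T .$$
Let $k\uparrow\bar k$ and $T\to\infty$. ∎

The constant does not depend on the seasonal profile, the price, the congestion or the other firms.

## 5. Application to Mobile Edge Computing

### 5.1 Settings

We use the horizon of Sakr et al. (2026): five years of hourly slots, so $T=43{,}800$. To obtain elementary formulas, we take time-invariant demand and replace their lognormal shock by one that is uniform on $[0,2]$.

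Let $\alpha=0.95$ and $\beta=10$, so that $\bar k\approx0.136$. Let $k=0.04$, which occurs at an SE by Lemma 8. The CVaR of each slot loss is $-0.01\,w_t$, so the certificate holds at every date.

### 5.2 Impact of the Reserve

Here $\mu^{*n}([0,x])=(2x)^n/n!$, and (3) and (5) give
$$W(x)=\frac{e^{2x/k}}k,\qquad \Gamma(g)=\begin{cases}k-g,&g\le k/2,\\[2pt] \frac k2\,e^{1-2g/k},&g\ge k/2.\end{cases}$$
For $u\le K/2$, Theorem 6 yields
$$\mathbb P(S^*\ge u)\le\frac k2\Bigl(1+\ln\frac K{2u}\Bigr). \tag{6}$$

By comparison, a single persistent shock, as in the experiments of Sakr et al., causes default with probability $\frac k2(1-u/K)$. The CVaR bound on $\mathbb P(S_T\ge u)$ is $k(1-u/K)$.

*Table 2. Rounded values of the formulas.*

| Reserve (days of cost) | Default, persistent shock | Bound at final date | Bound over all dates, (6) | Guaranteed expected share billed (Theorem 5) |
|---|---|---|---|---|
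| 7 | 2.0% | 4.0% | 11.7% | 90.9% |
| 30 | 2.0% | 3.9% | 8.8% | 93.8% |
| 365 | 1.6% | 3.2% | 3.8% | 98.4% |

By Theorem 6, each value of (6) in the table is reached by some coupling once the reserve is lowered by six hours of cost. A PoP of 95% needs no reserve here. A PoS of 95% under every coupling needs about 204 days of cost.

## 6. Conclusion

A slot-wise CVaR certificate that holds at every date also protects solvency, at the price of a logarithmic factor that cannot be removed. For proportional or periodic loss profiles, the reserve needed under unknown dependence is given by the renewal formula (5), up to one slot or one period. We have not determined the exact additive constant in Theorem 2, or a matching formula for arbitrary aperiodic marginals.

---

# Supplementary Material

## Appendix A. Step-by-Step Proof of Theorem 2

### Part (i)

**Step 1: reduction to a condition on each slot.** Let $\ell_t=K_t-\mathrm{CVaR}_\alpha(L_t)\ge0$. This is the mean of the lowest $1-\alpha$ fraction of $R_t$. Condition (2) says that $\sum_{t\le n}K_t\le\sum_{t\le n}\ell_t$.

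Replace the costs by those whose partial sums are $\min\{\sum_{t\le n}\ell_t,K\}$. The total is still $K$, no $S_n$ decreases, and the new cost of slot $t$ lies in $[0,\ell_t]$. We may thus assume $\mathrm{CVaR}_\alpha(L_t)\le0$ for every $t$.

**Step 2: excesses over VaR.** Put
$$v_t=-\mathrm{VaR}_\alpha(L_t),\qquad Y_t=(L_t+v_t)^+,\qquad V_n=\sum_{t\le n}v_t .$$
By Step 1, $v_t\ge0$ and $\mathbb EY_t\le(1-\alpha)v_t$. Also $\sum_{t\le n}Y_t\ge S_n+V_n$.

Splitting a slot into two proportional parts preserves the hypotheses, $K$ and $S^*$. If $u+V_T\ge2K$, we may therefore assume that $u+V_{n_0}=2K$ for some $n_0$. Otherwise set $n_0=T$.

**Step 3: weights.** Let $c_t=1/\min\{u+V_t,K\}$, which is nonincreasing in $t$, and let $Z=\sum_{t\le n_0}c_tY_t$. Suppose that $S_n\ge u$.

- If $n\le n_0$, then $Z\ge c_n(u+V_n)\ge1$.
- If $n>n_0$, then $S_{n_0}\ge u-K$, because $L_t\le K_t$. Hence $Z\ge c_{n_0}(u-K+V_{n_0})=1$.

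Markov's inequality gives
$$\mathbb P(S^*\ge u)\le\mathbb EZ\le(1-\alpha)\sum_{t\le n_0}c_tv_t\le(1-\alpha)\int_u^{2K}\frac{dz}{\min\{z,K\}}=(1-\alpha)\Bigl(\ln\frac Ku+1\Bigr).$$

### Part (ii)

**Step 1: marginals.** Let $n=\lfloor\sqrt x\rfloor$ and $\varepsilon\in(0,1)$. Put $l_j=1/(j(j+1))$ for $j\ge1$, and $l_0=1/\varepsilon$. Label $n$ slots $j=n,n-1,\dots,1$ in order of time.

Slot $j$ costs $l_j$. Its revenue is $0$ on an event $E_j$ of probability $2(1-\varepsilon)(1-\alpha)/(j+1)$, and is $l_{j-1}$ otherwise. The mean of the lowest $1-\alpha$ fraction of this revenue is
$$\Bigl(1-\frac{2(1-\varepsilon)}{j+1}\Bigr)l_{j-1}>l_j .$$
Every slot loss therefore has negative CVaR. The total cost is $K=n/(n+1)=n^2l_n$.

**Step 2: coupling.** On $E_j$, the cumulative loss after slot $j$ is at least
$$\sum_{i=j+1}^n(l_i-l_{i-1})+l_j=l_n=K/n^2\ge K/x .$$
Place the events $E_j$ as consecutive arcs on a circle of length one. Their union has probability
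$$\min\{1,\ 2(1-\varepsilon)(1-\alpha)(H_{n+1}-1)\},$$
where $H_{n+1}$ is the harmonic number. Since $H_{n+1}>\ln(n+1)+\frac12$, we have $2(H_{n+1}-1)>\ln x-1$. For small $\varepsilon$, the union thus has probability at least $\min\{1,(1-\alpha)(\ln x-1)\}$.

**Step 3: realization at an SE.** Split slot $j$ into $(n+1)!\,l_j$ equal parts, and rescale money so that each part costs one. Let $a^1,\dots,a^T$ be the resulting revenues.

Increase each $a^t$ on a subevent of $\{a^t>0\}$ with positive probability below $\min\{\alpha,\eta/T\}$. This leaves its lowest $1-\alpha$ fraction unchanged. Together, these changes lower the default probability by at most $\eta$. Choose the increases so that all $\rho(a^t)$ equal one number $v>1$. Lemma 8 with $k=1$ realizes these losses at an SE, up to a common positive factor. ∎

## Appendix B. Step-by-Step Proof of Theorem 5

We use two elementary facts. First, the integral of a random variable over an event of probability $x$ is at least the integral of its quantile function over $[0,x)$. Hence, for every event $E$,
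$$\mathbb E[L_t;E]\le w_t\,\Lambda(\mathbb P(E)). \tag{7}$$

Second, let $x<1$ and let $\tau:[0,x)\to[0,M]$ be nondecreasing. Writing $|\cdot|$ for length,
$$\int_0^M\Lambda\bigl(|\{y<x:\tau(y)>m\}|\bigr)\,dm=\int_0^xq(x-y)\,\tau(y)\,dy. \tag{8}$$
Indeed, the set on the left is empty or an interval ending at $x$. The integrand therefore equals $\int_0^xq(x-y)\mathbf 1\{\tau(y)>m\}\,dy$, and Fubini's theorem applies.

**Lemma B1.** *Fix a coupling, and let $\tau$ be the quantile function of $\Theta$. For every $x<1$ with $x\le\mathbb P(\Theta<\infty)$,*
$$\int_0^xq(x-y)\bigl(\tau(y)-uW(y)\bigr)\,dy\ge0\qquad\text{and}\qquad\int_0^x\bigl(\tau(y)-uW(y)\bigr)\,dy\ge0. \tag{9}$$

*Proof.* Enlarging the probability space if necessary, write $\Theta=\tau(V)$ with $V$ uniform. On $\{V<x\}$ the firm defaults, so $S_\sigma\ge u$ there. By (7),
$$ux\le\mathbb E[S_\sigma;V<x]=\sum_t\mathbb E[L_t;V<x,\ \sigma\ge t]\le\sum_tw_t\,\Lambda\bigl(\mathbb P(V<x,\ \sigma\ge t)\bigr).$$
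For $m\in[M_{t-1},M_t)$ we have $\{\sigma\ge t\}=\{\Theta>m\}$. The last sum is therefore the left side of (8), and so
$$ux\le\int_0^xq(x-y)\tau(y)\,dy .$$
Subtracting $u$ times the second identity in (4) gives the first inequality in (9). It holds for all smaller $x$ as well, so Lemma 4 gives the second. ∎

**Proof of part (i).** Let $x=\mathbb P(\Theta\le m)$. By (9), with monotone convergence if $x=1$,
$$\mathbb E\min\{\Theta,m\}=\int_0^x\tau+m(1-x)\ge\int_0^xuW+m(1-x)\ge\int_0^1\min\{uW,m\}.\qquad∎$$

We now construct the queue. For $z>0$ and $g_1\in[0,1]$, define
$$G(m)=|\{y\in[0,g_1):zW(y)\le m\}|,\qquad R_t=w_t\,Q\bigl((U-G(M_t))\bmod1\bigr). \tag{10}$$
A rotation preserves the uniform distribution, so (10) is a coupling.

Suppose that $U=x\ge G(M_t)$. Since $G$ is nondecreasing and $q$ is nonincreasing,
$$L_t=w_t\,q(x-G(M_t))\ge\int_{M_{t-1}}^{M_t}q(x-G(m))\,dm. \tag{11}$$

**Lemma B2.** *Under (10), suppose that $U=x<g_1$ and $zW(x)\le M$. Then some $n$ satisfies $M_n<zW(x)$ and $S_n\ge z-b\bar w$.*

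*Proof.* Let $y\le x$. If $m<zW(y)$, then $G(m)\le y$. If $m>zW(y)$, then $G(m)>y$, by right-continuity of $W$. Thus $G$ maps Lebesgue measure on $[0,zW(x))$ to the restriction of $z\nu$ to $[0,x]$. By (4),
$$\int_0^{zW(x)}q(x-G(m))\,dm=z .$$

Let $n$ be the last index with $M_n<zW(x)$. Then $n<T$, and (11) applies to every $t\le n$. The remaining interval $[M_n,zW(x))$ has length at most $\bar w$, and $q\le b$. Hence $S_n\ge z-b\bar w$. ∎

**Proof of part (ii).** Use (10) with $z=u+b\bar w$ and $g_1=1$. By Lemma B2, $\Theta\le zW(U)$ whenever $zW(U)\le M$. Therefore $\min\{\Theta,m\}\le\min\{zW(U),m\}$ for all $m\le M$. Taking expectations finishes the proof. ∎

## Appendix C. Step-by-Step Proof of Theorem 6

### Upper bound

Suppose that $u>0$ and that $\mathbb P(S^*\ge u)\ge g$ for some coupling. Let $\tau$ be as in Lemma B1, and put $f=\tau-uW$ on $[0,g)$.

Write $q=q^+-q^-$. The function $y\mapsto q^-(g-y)$ is bounded, nonnegative and nonincreasing. Its upper level sets are therefore intervals starting at zero. By the second inequality in (9), $f$ has a nonnegative integral over each of them, so
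$$\int_0^gq^-(g-y)f(y)\,dy\ge0 .$$
Adding the first inequality in (9) at $x=g$ gives $\int_0^gq^+(g-y)f(y)\,dy\ge0$. Since $\tau\le M$ on $[0,g)$,
$$u\int_0^gq^+(g-y)W(y)\,dy\le M\int_0^gq^+(g-y)\,dy .$$
This is $u\le M\,\Gamma(g)$.

### Lower bound

We need the classical balancing argument.

**Lemma C1.** *Finitely many distributions, each supported in an interval of length $d$, can be coupled so that their sum is supported in an interval of length $d$.*

*Proof.* By induction it suffices to treat two. Realize them as $\varphi(U)$ and $\chi(U)$, with $\varphi$ nondecreasing and $\chi$ nonincreasing. For $x<y$, the increment of $\varphi$ lies in $[0,d]$ and that of $\chi$ lies in $[-d,0]$. The increment of $\varphi+\chi$ thus has absolute value at most $d$. ∎

**Step 1: two groups of scenarios.** By right-continuity, $\{q>0\}=[0,s_0)$ for some $s_0\in(0,1]$. Put
$$z=M\,\Gamma(g),\qquad g_1=\max\{g-s_0,0\},\qquad d=\bar w\,(Q(g)-Q(0)).$$
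Definition (5) says that
$$\int_{g_1}^gq(g-y)\bigl(M-zW(y)\bigr)\,dy=0. \tag{12}$$
The weight $q(g-y)$ is positive on $(g_1,g)$, and $W$ is nondecreasing. Hence $zW(g_1)\le M$. We start from the coupling (10) with these values of $z$ and $g_1$.

**Step 2: the early group.** On $\{U<g_1\}$, Lemma B2 gives $S^*\ge z-b\bar w$. This event is nonempty only if $g>s_0$. In that case $Q(g)\ge k$, so $b\bar w\le d$. Thus $S^*\ge z-d$ on $\{U<g_1\}$.

**Step 3: the mean loss of the last group.** Let $B=\{g_1\le U<g\}$. Since $G\le g_1$, inequality (11) holds on $B$ for every $t$. Summing over $t$ and integrating over $x\in[g_1,g)$ gives
$$\mathbb E[S_T;B]\ge\int_0^M\bigl(\Lambda(g-G(m))-\Lambda(g_1-G(m))\bigr)\,dm .$$

Define $\tau^\circ=zW$ on $[0,g_1)$ and $\tau^\circ=M$ on $[g_1,g)$. This function is nondecreasing by Step 1. For $m<M$ and $x\in\{g_1,g\}$,
$$|\{y<x:\tau^\circ(y)>m\}|=x-G(m).$$
Applying (8) at $x=g$ and at $x=g_1$, and then (4) and (12), we obtain
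$$\mathbb E[S_T;B]\ge\int_0^gq(g-y)\tau^\circ(y)\,dy-\int_0^{g_1}q(g_1-y)\tau^\circ(y)\,dy=zg-zg_1 .$$
Hence $\mathbb E[S_T\mid B]\ge z$.

**Step 4: balancing the last group.** On $B$, each $L_t$ lies in $[w_tq(g),w_tq(0)]$, an interval of length at most $d$. Re-couple the conditional distributions given $B$ by Lemma C1, and change nothing outside $B$.

This preserves all marginals and the conditional mean of $S_T$. Given $B$, the sum $S_T$ now lies in an interval of length $d$ and has mean at least $z$. Therefore $S_T\ge z-d$ on $B$.

Together with Step 2, this gives $\mathbb P(S^*\ge z-d)\ge g$. Hence $u^*(g)\ge M\,\Gamma(g)-d$. ∎
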